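# Strong Level Ranking Constraints: Exponential Speedups and a Characterization by Extended Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Translations of answer set programs use weak level ranking constraints to exclude circular derivations. Strong constraints make the ranking unique and are usually considered optional unless answer sets are counted. We show that they can determine whether a program has a short refutation at all. For a fixed encoding whose only recursion is graph reachability, the strong translation with binary ranks has polynomial-size resolution refutations. The weak translation, even with all loop formulas added, requires size $2^{n^{\Omega(1)}}$ in resolution, cutting planes, polynomial calculus, and bounded-depth Frege systems. We then determine exactly what can compensate for omitting the strong constraints. A proof system closed under substituting literals and constants for variables can match, on weak translations and up to a polynomial, what resolution achieves on strong translations if and only if it simulates extended resolution. This holds for normal programs and for programs with monotone aggregates represented by monotone circuits.

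## 1 Introduction

Answer set programming (ASP) is implemented in two main ways. Native solvers learn clauses from the completion of a program [6] and from loop formulas generated on demand [9, 20]. Translation-based solvers pass the whole problem to a back end for Boolean satisfiability, difference logic, constraint programming, or integer programming. Compact translations attach a *rank* to every recursively defined atom [13, 23]. *Weak* ranking constraints say that a true atom has a supporting rule whose recursive premises have smaller ranks. *Strong* ranking constraints add that no rule could have derived the atom earlier.

Janhunen [14] gave both kinds a uniform formulation, the tight ordered completion, and extended it to aggregates. The stated benefit of the strong constraints is a one-to-one correspondence between models and answer sets. They have no effect on satisfiability, and experiments have tended to favor leaving them out [15]. Eiter et al. [8] recently built a solver on the formulation of [14]. On their plain ASP benchmarks, every back end scored better without the strong constraints, which led them to suggest that the omission does not hamper pruning.

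We ask how much reasoning power the omission can cost, measured by the size of refutations of programs without answer sets. Ranks are represented in binary. There are two main results.

1. For a short encoding of the *same generation* relation, the strong translation is refuted by resolution in polynomial size, and a generic procedure finds the refutation in polynomial time. The weak translation, with or without loop formulas, is as hard as every formula that has a short Frege refutation (Theorem 1). This gives unconditional exponential lower bounds in four standard proof systems (Corollary 1).
2. For a proof system closed under substitutions by literals and constants, the following are equivalent: it polynomially matches on weak translations what resolution does on strong ones, and it simulates extended resolution (Theorem 3). A single explicit family of programs is complete for this task.

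Earlier work on the proof complexity of ASP compares tableau calculi and their branching rules [1, 10]. The closest result is due to Järvisalo and Oikarinen [16]. They match extended resolution by adding an extension rule to ASP tableaux, and they show that redundant program rules can shorten proofs greatly. Kullmann [19] obtains the power of extension from blocked clauses. In those settings the added definitions are chosen to suit the proof. Here the program is the same on both sides of the comparison, and the added constraints are those that a standard translator emits. We know of no earlier superpolynomial separation between weak and strong ranking constraints.

Combinatorial principles that capture a proof system are a known theme. Examples include Avigad's tautologies [2] and the game induction principles of Skelley and Thapen [26]. Krajíček [17] relates extended Frege proofs to the rewriting of circuits, and Buss et al. [5] use simulations between branching programs in proof systems. Our reductions share with this work the idea of turning a proof into a sequence of locally checkable transformations. We store truth values in the *times at which atoms are derived*, so that only strong constraints reveal them.

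Section 2 fixes notation, and Section 3 presents the translations and two tools for analyzing them. Section 4 treats reachability. Section 5 proves the characterization by extended resolution, and Section 6 concludes.

## 2 Preliminaries

A *normal program* $P$ is a finite set of rules
$$a\leftarrow b_1,\dots,b_k,\ {\sim}c_1,\dots,{\sim}c_m.$$
We also allow *constraints*, which have no head, and *choices* $\{a\}$ for atoms $a$ that head no other rule. The semantics is given by stable models [11]. We write $\|\cdot\|$ for the length of a program or formula and $\mathrm{Def}(a)$ for the set of rules with head $a$.

A *recursive component* is a strongly connected component of the positive dependency graph that contains a cycle. If the head of a rule $r$ lies in a recursive component $S$, then $I(r)$ is the set of positive body atoms of $r$ in $S$. The conjunction of the other body literals, with $\sim$ read as $\neg$, is denoted by $E(r)$.

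A CNF is a set of clauses, and a clause is a set of literals. The complement of a literal $\ell$ is $\bar\ell$. For a CNF $F$, let $F^\circ$ consist of $F$ and the clauses $z\lor\neg z$ for the variables $z$ of $F$.

*Resolution* (Res) derives $C\lor D$ from $C\lor z$ and $D\lor\neg z$, and may weaken clauses. *Extended resolution* (ER) may first introduce new variables $y_1,y_2,\dots$ by the three clauses of $y_i\leftrightarrow p_i\land q_i$, where $p_i,q_i$ are literals over earlier variables. It is polynomially equivalent to extended Frege. As our *Frege* system we fix one over $\neg,\land,\lor,0,1$ with finitely many axiom schemata and modus ponens. The choice affects sizes only polynomially [7]. A Frege refutation derives $0$ from the given clauses.

For a refutation system $Q$ and an unsatisfiable CNF $G$, let $s_Q(G)$ be the least value of $\|G'\|+\|\pi\|$, where $\pi$ is a $Q$-refutation of some $G'\subseteq G$. Unused clauses thus cost nothing. We say that $Q$ *simulates* $R$ if $s_Q(G)\le s_R(G)^{O(1)}$ for all unsatisfiable $G$.

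**Definition 1.** A CNF $G$ *projects onto* a CNF $F$ if some map $\sigma$ from the variables of $G$ to literals and the constants $0,1$ has the following property. The image of every clause of $G$ either contains a clause of $F$ or is *trivial*, meaning that it contains $1$ or two complementary literals. A system $Q$ is *closed under projections* if $s_Q(F)\le(s_Q(G)+\|F\|)^{O(1)}$ whenever $G$ projects onto $F$.

Resolution, cutting planes, Frege, ER, and polynomial calculus with variables for negative literals (PCR) all have this property. One applies $\sigma$ to the refutation and derives the images of its initial clauses from $F$. The same works for bounded-depth Frege systems, with a constant increase in depth.

## 3 Ranking Constraints as Clauses

The completion $\mathrm{Comp}(P)$ contains one clause for each constraint. For each atom $a$ that is not chosen, it contains the clauses of
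$$a\leftrightarrow\bigvee_{r\in\mathrm{Def}(a)}\mathrm{bd}(r),$$
where the new variable $\mathrm{bd}(r)$ is defined to be equivalent to the body of $r$.

The CNF $\mathrm{Loop}(P)$ adds the *loop clause*
$$\neg a\lor\bigvee\{\mathrm{bd}(r)\mid r\text{ has its head in }U\text{ and }I(r)\cap U=\emptyset\}$$
for every subset $U$ of a recursive component and every $a\in U$. Resolution from $\mathrm{Loop}(P)$ is the usual model of native conflict-driven solving without preprocessing [9].

The *weak translation* $\mathrm{Weak}(P)$ adds the following formulas to $\mathrm{Comp}(P)$, for every recursive component $S$, atom $a\in S$, rule $r\in\mathrm{Def}(a)$, and atom $b\in I(r)$:
$$1\le x_a\le |S|+1,\qquad a\leftrightarrow(x_a\le|S|),\tag{1}$$
$$\mathrm{dep}(a,b)\leftrightarrow b\land(x_b<x_a),\tag{2}$$
$$\mathrm{app}(r)\leftrightarrow E(r)\land\bigwedge_{b\in I(r)}\mathrm{dep}(a,b),\qquad a\leftrightarrow\bigvee_{r\in\mathrm{Def}(a)}\mathrm{app}(r).\tag{3}$$
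The *strong translation* $\mathrm{Strong}(P)$ further adds
$$\mathrm{gap}(a,b)\leftrightarrow b\land(x_b+1<x_a),\tag{4}$$
$$\mathrm{app}(r)\to\bigvee_{b\in I(r)}\neg\mathrm{gap}(a,b)\ \text{ if }I(r)\ne\emptyset,\qquad \mathrm{app}(r)\to(x_a\le1)\ \text{ if }I(r)=\emptyset.\tag{5}$$

Each rank $x_a$ is written with $\lceil\log_2(|S|+2)\rceil$ bits. Comparisons are computed by standard circuits, with a variable and the usual defining clauses for each gate.

The strong translation is the tight ordered completion of [14] with two redundant additions. We keep the plain completion of recursive atoms, and we state both directions of the equivalence in (1), as in [8]. The additions only strengthen our lower bounds, and the short refutations in Propositions 2 and 3 use neither.

**Example 1.** Consider the program
$$\{y\}.\quad\{z\}.\quad c.\quad c\leftarrow g.\quad a\leftarrow y.\quad a\leftarrow c.\quad b\leftarrow z.\quad b\leftarrow c.\quad g\leftarrow a,b.$$
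All atoms of the component $\{a,b,c,g\}$ are true in every stable model. The weak translation accepts $x_c=1$, $x_a=x_b=2$, $x_g=3$ regardless of $y$ and $z$. The strong translation forces $x_g=2$ exactly when $y\land z$ holds. A bit of $x_g$ therefore acts as an extension variable. ∎

### 3.1 Local Refutations

Call a clause *$c$-local* if, apart from bits of at most $c$ ranks, it has at most $c$ literals. A *$c$-local refutation* repeatedly adds a $c$-local clause whose negation leads to a conflict by unit propagation, until it adds the empty clause. Each addition can be replaced by a resolution derivation with linearly many steps. For fixed $c$ there are only $\|P\|^{O(1)}$ such clauses. Hence a $c$-local refutation gives a polynomial-size resolution refutation, and exhaustively adding clauses finds one in polynomial time.

We describe local refutations by case distinctions of two kinds.

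- To distinguish the values of a rank, we refute each value and then eliminate its bits one at a time.
- To distinguish the literals of a long clause, we refute each of them under the current assumptions. Propagation then falsifies the long clause.

Nesting a bounded number of these distinctions keeps all clauses $O(1)$-local. Once the relevant ranks have values, propagation evaluates their comparisons. The following two inferences are therefore available.

**(W)** If $a\in S$ is true, we may distinguish cases on a rule $r\in\mathrm{Def}(a)$ such that the body of $r$ holds and $x_b<x_a$ for all $b\in I(r)$. This uses (2) and (3).

**(S)** If the body of $r\in\mathrm{Def}(a)$ holds, then $x_a\le1+\max_{b\in I(r)}x_b$, where $\max\emptyset=0$. Otherwise propagation makes $\mathrm{app}(r)$ and all $\mathrm{gap}(a,b)$ with $b\in I(r)$ true, contradicting (5).

Only (S) needs the strong translation. As an elementary illustration, (W) suffices to recover native reasoning.

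**Proposition 1.** *Every loop clause of a normal program $P$ has a resolution derivation of size $\|P\|^{O(1)}$ from $\mathrm{Weak}(P)$.*

*Proof.* Let the clause belong to $U\subseteq S$, and assume that all its $\mathrm{bd}$ variables are false. We derive $x_a\neq t$ for all $a\in U$ by induction on $t=1,\dots,|S|$. If $x_a=t$, then $a$ is true, and (W) gives a rule $r$ with $\mathrm{bd}(r)$ true. So some $b\in I(r)\cap U$ has $x_b<t$, which is already excluded. By (1), all atoms of $U$ are false. Adding the assumed variables back to the derived clauses gives the loop clause. ∎

### 3.2 Freezing Weak Ranks

Our lower bounds rely on the freedom seen in Example 1.

**Lemma 1.** *Let $P$ have one recursive component $S$, and let $\sigma$ project $\mathrm{Comp}(P)$ onto $F$, with $\sigma(a)=1$ for all $a\in S$. Suppose that $S$ has a linear order in which $I(r)$ precedes $a$ whenever $a\in S$, $r\in\mathrm{Def}(a)$, and $\sigma(\mathrm{bd}(r))\ne0$. Then $\mathrm{Weak}(P)\cup\mathrm{Loop}(P)$ projects onto $F$.*

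*Proof.* Set $x_a$ to the position of $a$ in the order. This assigns constants to all bits, comparison gates, and $\mathrm{dep}$ variables, and it satisfies (1) and (2). Put $\sigma(\mathrm{app}(r))=\sigma(\mathrm{bd}(r))$. The second equivalence of (3) then has the same image as its counterpart in the completion.

Consider the first equivalence of (3). If $\sigma(\mathrm{bd}(r))\neq0$, all its $\mathrm{dep}$ variables are $1$, so it has the same image as the definition of $\mathrm{bd}(r)$. If $\sigma(\mathrm{bd}(r))=0$, the clauses containing $\neg\mathrm{app}(r)$ become trivial. The remaining clause is trivial if some $\mathrm{dep}$ variable is $0$, and otherwise has the same image as a clause of the completion.

Finally, consider a loop clause for $U$, and let $a$ be the first element of $U$. Every $r\in\mathrm{Def}(a)$ with $\sigma(\mathrm{bd}(r))\ne0$ has $I(r)\cap U=\emptyset$. Ignoring zeros, the image of the loop clause thus contains the image of $\neg a\lor\bigvee_{r\in\mathrm{Def}(a)}\mathrm{bd}(r)$. ∎

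Since all ranks become constants, this argument does not depend on their binary representation.

## 4 The Case of Reachability

For $n\ge3$, the program $\mathrm{SG}_n$ has nodes $0,\dots,2n$. It chooses a parent relation and a relation $\mathrm{sg}$, read as "same generation". The atoms $\mathrm{par}(v,u)$ exist for $v\neq0$ and $u\ne v$. Below, $v$ and $v'$ range over nonzero nodes.
$$\{\mathrm{par}(v,u)\}.\qquad\{\mathrm{sg}(u,u')\}.\tag{6}$$
$$\mathrm{reach}(0).\qquad \mathrm{reach}(v)\leftarrow\mathrm{par}(v,u),\mathrm{reach}(u).\qquad\leftarrow{\sim}\mathrm{reach}(v).\tag{7}$$
$$\leftarrow\mathrm{sg}(v,v'),\ \mathrm{par}(v,u),\ \mathrm{par}(v',u'),\ {\sim}\mathrm{sg}(u,u').\tag{8}$$
$$\leftarrow\mathrm{sg}(0,v).\qquad\leftarrow{\sim}\mathrm{sg}(i,i+1)\ \ (1\le i<n).\qquad\leftarrow\mathrm{par}(n,u)\ \ (u\ne1).\tag{9}$$

Every node descends from $0$, and parents of nodes in the same generation are again in the same generation. The nodes $1,\dots,n$ are linked by $\mathrm{sg}$, yet the only parent of $n$ is $1$.

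**Example 2.** The inconsistency depends on the minimality of stable models. Let $1$ and $2$ be parents of each other, let $1$ be the parent of every other nonzero node, and let $\mathrm{sg}$ hold for all pairs of nonzero nodes. With all $\mathrm{reach}$ atoms true, this satisfies $\mathrm{Comp}(\mathrm{SG}_n)$. ∎

**Proposition 2.** *$\mathrm{Strong}(\mathrm{SG}_n)$ has an $O(1)$-local refutation.*

*Proof.* Write $x_v$ for the rank of $\mathrm{reach}(v)$, and let $x_0$ denote the constant $0$. By induction on $t$, we refute every combination of $\mathrm{sg}(v,v')$, $x_v=t$, and $x_{v'}=t'$ with $t<t'$.

For $t=0$ this follows from (9). For $t>0$, both nodes are nonzero, and (W) gives parents $u$ of $v$ and $u'$ of $v'$ with $x_u<t$. By (8), $\mathrm{sg}(u,u')$ holds, so $x_{u'}\le x_u$ by induction. Now (S) gives $x_{v'}\le x_{u'}+1\le t$, a contradiction.

Next, (9) gives $x_{i+1}\le x_i$ for $1\le i<n$, and we derive $x_i\le x_1$ by induction on $i$. But (W) and (9) give $x_1<x_n$. Every step involves a bounded number of nested case distinctions. ∎

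We now show that this principle is hard without (S). The first step puts Frege refutations into a form that can be laid out in a graph.

### 4.1 Chains of Functions

Let $F$ have $m$ variables. Take $L$ copies of these variables, called *blocks*, and order the $mL$ resulting variables block by block. The *width* of a Boolean function $f$ of these variables is the maximum, over $j$, of the number of distinct subfunctions obtained by fixing the first $j$ variables. For a literal $\ell$ over the variables of $F$, let $f|\ell$ result from making all $L$ copies of $\ell$ true.

**Definition 2.** A *chain* for $F$ is a sequence $f_1,\dots,f_N$ of such functions with $f_1=1$ and $f_N=0$, together with clauses $C_1,\dots,C_{N-1}\in F^\circ$ such that
$$f_i|\ell=f_{i+1}|\ell\quad\text{for all }\ell\in C_i.$$

**Lemma 2.** *If $F$ has a Frege refutation $\pi$ with $\|F\|+\|\pi\|\le s$, then $F$ has a chain with $L=s$ and $N=O(s^2)$ whose functions have width $s^{O(1)}$.*

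*Proof.* Call the variable occurrences of a formula its *leaves*. A *placement* assigns a block to each leaf, turning the formula into a function of the copied variables. It is *increasing* if the blocks strictly increase from left to right.

A formula with at most $s$ leaves and an increasing placement has width at most $s+2$. To see this, evaluate it from left to right, skipping the second argument of a connective whenever the first determines its value. After a prefix of the variables has been read, the evaluation has either finished or is waiting at some leaf. Its continuation depends only on that leaf. Consequently, a Boolean combination of $c$ such formulas has width at most $(s+2)^c$.

Let $\varphi_1,\dots,\varphi_k$ be the lines of $\pi$. Let $g_i$ be $\varphi_1\land\dots\land\varphi_i$ with its $j$th leaf placed in block $j$. Then $g_0=1$ and $g_k=0$. We connect $g_{i-1}$ to $g_i$ in $O(s)$ steps.

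If $\varphi_i$ is a clause of $F$, that clause justifies a single step. Otherwise $\varphi_i$ is an axiom or follows by modus ponens. The conclusion and its premises, if any, arise from fixed schemata by substituting formulas for schematic variables. Call each resulting occurrence of a substituted formula a *part*. There are $O(1)$ parts.

Starting from $g_{i-1}$, treat the parts of the premises in turn. Move the $j$th leaf of the part to block $j$, for $j=1,2,\dots$ in this order. The placement of the part remains increasing, since its $j$th leaf starts in a block numbered at least $j$. A move changes the block of one occurrence of some variable $z$, so it is justified by $z\lor\neg z$.

Now place the $j$th leaf of each part of $\varphi_i$ in block $j$ as well. Parts substituted for the same schematic variable have become the same function. By soundness of the schema or rule, conjoining $\varphi_i$ leaves the current function unchanged. Finally, perform the moves in reverse, also for the parts of $\varphi_i$, to arrive at $g_i$.

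Each intermediate function is a Boolean combination of the parts and of the conjunction of the other lines. All these formulas have increasing placements, which gives the width bound. ∎

### 4.2 From Chains to Generations

**Theorem 1.** *There is a constant $c$ such that the following holds. If $F$ has a Frege refutation $\pi$ with $\|F\|+\|\pi\|\le s$, then $\mathrm{Weak}(\mathrm{SG}_n)\cup\mathrm{Loop}(\mathrm{SG}_n)$ projects onto $F$ for every $n\ge s^c$.*

*Proof.* We may assume that $F$ does not contain the empty clause. Take the chain of Lemma 2 and put $D=mL$. We build an acyclic parent relation whose edges carry *guards*. A guard is a literal or $1$, and it is $1$ unless stated otherwise.

*Diagrams.* The diagram of a function $f$ has layers $0,\dots,D$. An assignment to the first $j$ variables leads to a node of layer $j$, identified by the resulting subfunction and the last value assigned. Layer $0$ consists of a single *top* node.

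A node of layer $j<D$ has as its parents the two distinct nodes obtained by assigning the next variable. If that variable is a copy of $z$, their guards are $z$ for the value $1$ and $\neg z$ for the value $0$. A node of layer $D$ has the parent $0$ if its subfunction is $1$. Otherwise its parent is a special node $\delta$, whose parent is $0$. Thus the value false costs one more generation than the value true.

*The graph.* Take disjoint diagrams $O_i$ of $f_i$ for $1\le i\le N$. For each $i<N$ and $\ell\in C_i$, take another copy $O_{i,\ell}$ of $O_i$. Add the following nodes.

- For $i\le N$, a node $t_i$ whose parent is the top of $O_i$.
- For $i<N$, a node $t_i'$ whose parents are the tops of the $O_{i,\ell}$, each with guard $\ell$.
- A node $t^*$ whose parent is $t_1$.

The graph has $s^{O(1)}$ nodes. Choose $c$ so that it has at most $n$. Give the names $1,\dots,n$ to the sequence
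$$t_1,\ \ (\text{twins of }t_1),\ \ t_1',\ t_2,\ t_2',\ \dots,\ t_N,\ t^*,$$
where a twin is a new node with the same parent as $t_1$, and there are enough twins to reach length $n$. The other nonzero nodes receive names above $n$. Unused names become children of $0$.

*The substitution.* Map each $\mathrm{reach}$ atom to $1$. Map $\mathrm{par}(v,u)$ to the guard of that edge, or to $0$ if there is no such edge. Map each body variable to the resulting value of its body.

Call $0$, $\delta$, $t_1$, its twins, $t_N$, $t^*$, and the nodes of $O_1$ and $O_N$ *rigid*. Parents of rigid nodes are rigid. Since $f_1$ and $f_N$ are constant, all paths from a given rigid node to $0$ have the same length, its *depth*. Both $t_N$ and $t^*$ have depth $D+3$. Define $\sigma$ on $\mathrm{sg}$ as follows, mapping all unlisted pairs to $0$.

1. Pairs of rigid nodes of equal depth are mapped to $1$.
2. The remaining pairs $(i,i+1)$ with $1\le i<n$ are mapped to $1$.
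3. Let $i<N$ and $\ell\in C_i$. Take an assignment to a possibly empty prefix of the variables that falsifies no copy of $\ell$. If it leads to $v$ in $O_i$, to $v'$ in $O_{i,\ell}$, and to $v''$ in $O_{i+1}$, then $(v,v')$ and $(v',v'')$ are mapped to $\ell$.

The third case is well defined because $v'$ determines $i$ and $\ell$.

*Verification.* The constraints in (7) and (9) become trivial. So do the definitions of body variables and the implications from bodies to heads. The support clause of $\mathrm{reach}(v)$ for $v\ne0$ becomes the disjunction of the guards at $v$. This contains $1$, is of the form $z\lor\neg z$, or is some $C_i\in F^\circ$.

It remains to check the clauses of (8):
$$\neg\mathrm{sg}(v,v')\lor\neg\mathrm{par}(v,u)\lor\neg\mathrm{par}(v',u')\lor\mathrm{sg}(u,u').$$
We may assume that none of the first three atoms is mapped to $0$.

If $(v,v')$ is of type 1, then so is $(u,u')$, and the image contains $1$.

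If $(v,v')$ is of type 2, one of the two nodes is some $t_i'$, and its chosen parent is the top of some $O_{i,\ell}$. That edge has guard $\ell$, and the empty prefix gives $\sigma(\mathrm{sg}(u,u'))=\ell$. The image contains $\bar\ell$ and $\ell$.

Let $(v,v')$ be of type 3, with value $\ell$, in a layer $j<D$. Both guards are literals of the same variable. If they differ, the image is trivial. If both equal $\bar\ell$, the image contains $\bar\ell$ and $\ell$. Otherwise the common value extends the prefix without falsifying $\ell$. Then $\sigma(\mathrm{sg}(u,u'))=\ell$, and the image is again trivial.

Finally, let $(v,v')$ be of type 3 in layer $D$. Since $f_i|\ell=f_{i+1}|\ell$, the two nodes have the same constant subfunction. Hence $u=u'\in\{0,\delta\}$, which is a pair of type 1.

Thus $\sigma$ projects the completion onto $F$. The graph is acyclic, so Lemma 1 applies. ∎

**Corollary 1.** *Let $Q$ be resolution, cutting planes, PCR over a fixed field, or a Frege system of fixed depth. There is $\varepsilon>0$ such that, for all large $n$,*
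$$s_Q\big(\mathrm{Weak}(\mathrm{SG}_n)\cup\mathrm{Loop}(\mathrm{SG}_n)\big)\ge2^{n^\varepsilon},\qquad\text{whereas}\qquad s_{\mathrm{Res}}\big(\mathrm{Strong}(\mathrm{SG}_n)\big)\le n^{O(1)}.$$

*Proof.* For each $Q$, there are CNFs $F_k$ of length $k^{O(1)}$ that require $Q$-refutations of size $2^{k^{\Omega(1)}}$. They are:

- the pigeonhole formulas with $k+1$ pigeons and $k$ holes, for resolution [12] and for every fixed depth [18, 24];
- the functional pigeonhole formulas, for PCR [21];
- the clique–coloring formulas, for cutting planes [25].

The pigeonhole formulas have polynomial-size Frege refutations [4]. So do the other two families: the second contains the pigeonhole clauses, and the third yields an instance of them by composing the clique with the coloring.

By Theorem 1, the CNF for $\mathrm{SG}_n$ projects onto $F_k$ for some $k=n^{\Omega(1)}$. Applying the projection to a refutation gives the lower bound. The upper bound is Proposition 2. ∎

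Together with Proposition 1, this shows that resolution on the strong translation is at most polynomially worse than resolution with loop formulas, and can be exponentially better.

## 5 Generalizations Toward Extended Resolution

We now allow two recursive premises in a rule. The program $\mathrm{HS}_n$, for *Horn simulation*, chooses a Horn theory over $V=\{1,\dots,2n\}$, where $n\ge3$. The atom $\mathrm{rule}(a,B)$ selects the rule $a\leftarrow B$, for $B\subseteq V\setminus\{a\}$ and $|B|\le2$. The atom $\mathrm{sim}(a,B)$, for $B\subseteq V$ and $1\le|B|\le2$, claims that $a$ is derived no later than the last member of $B$. This is a form of stage comparison [22]. Below, $U$ ranges over the subsets of $V$ with at most four elements.
$$\{\mathrm{rule}(a,B)\}.\qquad\{\mathrm{sim}(a,B)\}.\tag{10}$$
$$\mathrm{der}(a)\leftarrow\mathrm{rule}(a,B),\ (\mathrm{der}(b))_{b\in B}.\qquad\leftarrow{\sim}\mathrm{der}(a).\tag{11}$$
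$$\mathrm{cov}(a,U)\leftarrow\mathrm{sim}(a,B)\ \ (B\subseteq U).\qquad \mathrm{ok}(a,U)\leftarrow\mathrm{rule}(a,W),\ (\mathrm{cov}(w,U))_{w\in W}.\tag{12}$$
$$\leftarrow\mathrm{sim}(a,B),\ (\mathrm{rule}(b,B_b))_{b\in B},\ {\sim}\mathrm{ok}\big(a,\textstyle\bigcup_{b\in B}B_b\big).\tag{13}$$
$$\leftarrow{\sim}\mathrm{sim}(i+1,\{i\})\ \ (1\le i<n).\qquad\leftarrow\mathrm{rule}(n,B)\ \ (B\ne\{1\}).\tag{14}$$

Constraint (13) says that, whichever rules derive the members of $B$, some rule for $a$ has premises claimed to be available equally early. The $\mathrm{der}$ atoms form the only recursive component.

**Proposition 3.** *$\mathrm{Strong}(\mathrm{HS}_n)$ has an $O(1)$-local refutation.*

*Proof.* Write $x_a$ for the rank of $\mathrm{der}(a)$. By induction on $t$, we derive that $\mathrm{sim}(a,B)$ and $\max_{b\in B}x_b=t$ imply $x_a\le t$.

By (W), each $b\in B$ has a selected body $B_b$ such that all members of $U=\bigcup_bB_b$ have rank below $t$. By (13), $\mathrm{ok}(a,U)$ holds. The completion of (12) gives a selected rule $a\leftarrow W$ and, for each $w\in W$, a set $B'\subseteq U$ with $\mathrm{sim}(w,B')$. By induction, $x_w<t$ for all $w\in W$. Hence $x_a\le t$ by (S).

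This step involves at most nine ranks and a bounded number of other case distinctions. As in Proposition 2, (14) now gives both $x_n\le x_1$ and $x_1<x_n$. ∎

### 5.1 Extension Variables as Derivation Times

**Theorem 2.** *There is a constant $c$ such that the following holds. If $F$ has an ER refutation $\pi$ with $\|F\|+\|\pi\|\le s$, then $\mathrm{Weak}(\mathrm{HS}_n)\cup\mathrm{Loop}(\mathrm{HS}_n)$ projects onto $F$ for every $n\ge s^c$.*

*Proof.* Assume again that $F$ does not contain the empty clause. Let $\pi$ use the definitions $y_i\leftrightarrow p_i\land q_i$ for $1\le i\le e$. Literals over the variables of $F$ are called *input literals*. For each input literal $\ell$, take a new symbol $\hat\ell$.

*Step 1: arranging the proof.* List clauses $C_1,\dots,C_m$ in the following order.

1. The *initial* clauses $\hat C=\{\hat\ell\mid\ell\in C\}$ for $C\in F^\circ$.
2. The clauses of $F^\circ$.
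3. The clauses $y_i\lor\neg y_i$ for $i=1,\dots,e$.
4. The clauses defining the $y_i$.
5. The clauses derived in $\pi$, ending with the empty clause $C_m$.

Take a further symbol $\bot$. We declare the following formal *entailments*, for all literals and symbols for which they make sense:
$$g\Leftarrow\{g\},\quad \ell\Leftarrow\{\hat\ell\},\quad\bot\Leftarrow\{\ell,\bar\ell\},\quad y_i\Leftarrow\{p_i,q_i\},\quad\bar y_i\Leftarrow\{\bar p_i\},\quad\bar y_i\Leftarrow\{\bar q_i\}.\tag{15}$$
Each noninitial $C_i$ has *premises* $C_a,C_b$, with $1\le a\le b<i$, that satisfy:

> (∗) For all $g\in C_a\cup\{\bot\}$ and $g'\in C_b\cup\{\bot\}$, some member of $C_i\cup\{\bot\}$ is entailed in (15) by a subset of $\{g,g'\}$.

For a clause $C$ of group 2, take $\hat C$ twice. For a clause of group 3 or 4 belonging to $y_j$, take $p_j\lor\bar p_j$ and $q_j\lor\bar q_j$. For group 5, take the premises of the inference. In that case either one of $g,g'$ belongs to $C_i\cup\{\bot\}$, or the two are complementary.

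*Step 2: the Horn theory.* We use a set of *wires*. Put $h=e+2$ and $H=h+m$. A wire $g$ has a *birth time* and a node $g^j$ for each time $j$ from its birth to $H$. After birth, the only rule for $g^j$ is the delay rule $g^j\leftarrow\{g^{j-1}\}$. The rules at birth are as follows.

| Wire | Birth | Bodies of the rules at birth |
|---|---|---|
| $\top$ | $1$ | $\emptyset$ |
| $\ell$ and $\hat\ell$, for an input literal $\ell$ | $1$ | $\emptyset$ with guard $\ell$, and $\{\top^1\}$ |
| $y_i$ | $i+1$ | $\{p_i^{\,i},q_i^{\,i}\}$ |
| $\bar y_i$ | $i+1$ | $\{\bar p_i^{\,i}\}$ and $\{\bar q_i^{\,i}\}$ |
| $C_i$, for $1\le i\le m$ | $h$ | $\{g^{h-1}\}$ for each $g\in C_i\cup\{\bot\}$ |
| $T_i$, for $1\le i\le m$ | $h+i$ | $\{T_{i-1}^{h+i-1},C_i^{h+i-1}\}$ |

All other guards are $1$. Both $T_0$ and $C_0$ are names for $\top$. We extend $\top$ to time $H+1$ and identify $\bot^j$ with $\top^{j+1}$. Thus $\bot$ is a wire born at time $1$ with the body $\{\top^1\}$.

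The intended meaning is that $g^j$ has rank $j$ if $g$ is true and rank $j+1$ otherwise. The wire $T_i$ represents $C_1\land\dots\land C_i$.

There are $s^{O(1)}$ nodes, so we may assume that there are at most $n$. Give the names $1,\dots,n$ to
$$\top^H,\ \ (\text{twins of }\top^H),\ \ T_1^H,\dots,T_m^H,\ \bot^H,$$
where a twin is a new node whose only body is $\{\top^{H-1}\}$. The other nodes receive names above $n$, and unused names become facts. The only body for node $n$ is $\{1\}$.

*Step 3: the substitution.* Let $a,b$ denote the premise indices of $C_i$, with $a=b=0$ if $C_i$ is initial. Extend $g\Leftarrow\{g\}$ to all wires, and declare further entailments for $1\le i\le m$:
$$C_i\Leftarrow\{C_a,C_b\},\qquad C_i\Leftarrow\{T_k,C_b\}\ \ (a\le k<b),\qquad C_i\Leftarrow\{T_k\}\ \ (b\le k<i),\tag{16}$$
$$T_i\Leftarrow\{T_{i-1}\},\qquad\bot\Leftarrow\{C_m\},\qquad\bot\Leftarrow\{T_m\}.\tag{17}$$

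Map each $\mathrm{der}$ atom to $1$. Map each $\mathrm{rule}$ atom to the guard of that rule, or to $0$ if the rule is absent. For each entailment $g\Leftarrow G$ and each $j\le H$ at which all its wires exist, put $\sigma(\mathrm{sim}(g^j,G^j))=1$, where $G^j$ is the set of nodes of $G$ at time $j$. Also put
$$\sigma(\mathrm{sim}(\hat\ell^j,\{\top^j\}))=\ell\quad(1\le j\le H),\qquad\sigma(\mathrm{sim}(i+1,\{i\}))=1\quad(1\le i<n).\tag{18}$$
By (17), the second assignment is new only for pairs involving twins. All other $\mathrm{sim}$ atoms are mapped to $0$.

For $\mathrm{cov}$, $\mathrm{ok}$, and the body variables, evaluate their definitions under $\sigma$. We check that, with one exception, this gives literals or constants. The value of $\mathrm{cov}(w,U)$ is nonconstant only if $w=\hat\ell^j$ and $\top^j\in U$, and it is then $\ell$. A rule of our theory with such a premise has no other premise, and a rule with a nonconstant guard has no premises. Hence every body evaluates to a literal or a constant.

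The bodies defining $\mathrm{ok}(v,U)$ involve at most one distinct literal, unless $v=\hat C^h$ and $\top^{h-1}\in U$. In that case each $\ell\in C$ contributes a body with value $\ell$ or $1$, and we set $\sigma(\mathrm{ok}(v,U))=1$. The support clause of this atom then becomes trivial or contains $C\in F^\circ$. All other clauses in the completion of (12) become trivial. So do those of (11), since every node has a rule with guard $1$, and those of (14).

*Step 4: checking (13).* Twins have the same rule as $\top^H$, so their cases coincide with those of $\top^H$. For the first assignment in (18), the set $U$ in (13) is $\emptyset$ if $j=1$ and $\{\top^{j-1}\}$ otherwise. In both cases $\sigma(\mathrm{ok}(\hat\ell^j,U))=\ell$, so the image of the constraint contains $\bar\ell$ and $\ell$.

Now consider an entailment $g\Leftarrow G$ at time $j$. Choose rules with nonzero guards for the nodes of $G^j$, and let $U$ be the union of their bodies. Call a node $w$ *covered* if $\sigma(\mathrm{cov}(w,U))=1$. It suffices to find a rule for $g^j$ whose premises are covered and whose guard is $1$ or one of the chosen guards. It also suffices that two chosen guards are complementary.

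If all wires involved are born before $j$, then $U=G^{j-1}$, and the delay rule works by the same entailment at time $j-1$. So let $j$ be the latest of their birth times.

- For $g\Leftarrow\{g\}$ and $\ell\Leftarrow\{\hat\ell\}$, use the rule with the same body and guard as the chosen rule.
- For $\bot\Leftarrow\{\ell,\bar\ell\}$ with an input literal $\ell$, either the chosen guards are complementary or $U=\{\top^1\}$. In the latter case the premise of $\bot^1$ is covered.
- For $\bot\Leftarrow\{y_i,\bar y_i\}$, the set $U$ includes $\{p_i^{\,i},\bar p_i^{\,i}\}$ or $\{q_i^{\,i},\bar q_i^{\,i}\}$. Hence $\bot^i$ is covered.
- For the last three entailments of (15), $U$ is itself a body for $g^j$.
- For $C_i\Leftarrow\{C_a,C_b\}$ with $C_i$ noninitial, (∗) provides the rule. If $C_i$ is initial, then $U=\{\top^{h-1}\}$, and we set the required $\mathrm{ok}$ atom to $1$ in Step 3. This also deals with $C_i\Leftarrow\{T_0\}$.
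- For $C_i\Leftarrow\{T_k,C_b\}$, we have $U=\{T_{k-1},C_k,C_b\}^{j-1}$. The node $C_i^{j-1}$ is covered through $\{T_{k-1},C_b\}$ if $k>a$, and through $\{C_a,C_b\}$ if $k=a$.
- For $C_i\Leftarrow\{T_k\}$ with $k\ge1$, we have $U=\{T_{k-1},C_k\}^{j-1}$. The node $C_i^{j-1}$ is covered through $\{T_{k-1}\}$ if $k>b$, through $\{T_{b-1},C_b\}$ if $k=b>a$, and through $\{C_b\}$ if $k=b=a$.
- For $T_i\Leftarrow\{T_{i-1}\}$, we have $U=\{T_{i-1}^{j-1}\}$. Both premises of $T_i^j$ are covered, since (16) contains $C_i\Leftarrow\{T_{i-1}\}$.
- For $\bot\Leftarrow\{C_m\}$, we have $U=\{\bot^{h-1}\}$ because $C_m$ is empty. For $\bot\Leftarrow\{T_m\}$, the set $U$ contains $C_m^{j-1}$. In both cases $\bot^{j-1}$ is covered.

Thus $\sigma$ projects the completion onto $F$. List the nodes of $\top$ first, in order of time. Then list the other nodes in order of time, with twins and unused names last. Every rule with a nonzero guard respects this order, so Lemma 1 applies. ∎

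### 5.2 Monotone Aggregates

For the converse, we allow a rule body to be any circuit of AND and OR gates over its body literals. This covers cardinality and weight rules with lower bounds, which have such circuits of polynomial size [3].

For a rule $r$ with head $a$, write $\beta_r(u)$ for its body circuit with $u_b$ in place of each $b\in I(r)$ and the other literals unchanged. Each copy of the circuit has its own gate variables. The variable $\mathrm{bd}(r)$ is equivalent to the original body. Following [14], the first equivalence of (3) becomes $\mathrm{app}(r)\leftrightarrow\beta_r(\mathrm{dep}(a,\cdot))$, and (5) becomes
$$\mathrm{app}(r)\to\neg\beta_r(\mathrm{gap}(a,\cdot))\lor\beta_r(0),\qquad\beta_r(0)\to(x_a\le1).\tag{19}$$
For normal rules, these simplify to the formulas of Section 3, which we keep.

**Proposition 4.** *If $P$ has monotone circuit bodies and no stable model, then*
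$$s_{\mathrm{ER}}(\mathrm{Weak}(P))\le\big(\|P\|+s_{\mathrm{ER}}(\mathrm{Strong}(P))\big)^{O(1)}.$$

*Proof.* It suffices to derive a renamed copy of $\mathrm{Strong}(P)$ from $\mathrm{Weak}(P)$ in size $\|P\|^{O(1)}$. We repeatedly use *monotonicity*: from the implications $u_b\to v_b$, resolution derives $\beta_r(u)\to\beta_r(v)$ gate by gate. This also works under additional assumptions.

Fix a recursive component $S$ and put $k=|S|$. For $a\in S$, introduce by extension the stages
$$a^{-1}=a^0=0,\qquad a^t\leftrightarrow\bigvee_{r\in\mathrm{Def}(a)}\beta_r\big((b^{t-1})_{b\in I(r)}\big)\quad(1\le t\le k).$$
By induction on $t$, derive
$$a^{t-1}\to a^t,\qquad a^t\to a,\qquad(x_a=j)\to a^t\quad(1\le j\le t).$$
The first implication follows by monotonicity, and the second by monotonicity and the completion. For the third, assume $x_a=j$. Distinguishing the values of $x_b$ gives $\mathrm{dep}(a,b)\to b^{t-1}$. By (1), $a$ is true, so some $\mathrm{app}(r)$ is true, and monotonicity gives $a^t$. In particular, (1) now yields $a\leftrightarrow a^k$.

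Define a new rank $x_a'$ as the least $t$ with $a^t$, or as $k+1$ if there is none. Each of its bits is a disjunction of some of the mutually exclusive cases $a^t\land\neg a^{t-1}$ and $\neg a^k$. Introduce primed copies of all comparison gates, body gates, and $\mathrm{dep}$, $\mathrm{gap}$, and $\mathrm{app}$ variables by their definitions, with $x'$ in place of $x$. Their defining clauses follow from the extension clauses.

We derive the remaining clauses by distinguishing the value $t$ of $x_a'$. Formula (1) follows from $a\leftrightarrow a^k$. Distinguishing the values of $x_b'$ gives
$$\mathrm{dep}'(a,b)\leftrightarrow b^{t-1},\qquad\mathrm{gap}'(a,b)\leftrightarrow b^{t-2}.$$

If $t\le k$, then $a$ and $a^t$ hold, so some $\mathrm{app}'(r)$ holds. If $t=k+1$, then $a$ and all its bodies are false, so all $\mathrm{app}'(r)$ are false by monotonicity. This proves the second equivalence of (3).

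If $t\ge2$, then $a^{t-1}$ is false. Hence $\beta_r(\mathrm{gap}'(a,\cdot))$ is false, and so is $\beta_r(0)$. If $t=1$, these two circuits have equal inputs, and $x_a'\le1$ holds. Both cases give (19).

There are polynomially many cases, each with a polynomial-size derivation. ∎

We can now state what it takes to dispense with strong ranking constraints.

**Theorem 3.** *For a refutation system $Q$ closed under projections, the following are equivalent.*

1. *For all normal programs $P$ without stable models,*
$$s_Q(\mathrm{Weak}(P))\le\big(\|P\|+s_{\mathrm{Res}}(\mathrm{Strong}(P))\big)^{O(1)}.$$
2. *The same bound holds for all programs with monotone circuit bodies and no stable models.*
3. *$s_Q(\mathrm{Weak}(\mathrm{HS}_n)\cup\mathrm{Loop}(\mathrm{HS}_n))\le n^{O(1)}$.*
4. *$Q$ simulates extended resolution.*

*Proof.* Item 2 includes item 1, and item 1 implies item 3 by Proposition 3.

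Assume item 3, and let $s=s_{\mathrm{ER}}(F)$ be attained by a refutation of $F'\subseteq F$. By Theorem 2, the CNF of item 3 projects onto $F'$ for some $n=s^{O(1)}$. Closure under projections gives $s_Q(F)\le s_Q(F')\le s^{O(1)}$, which is item 4.

Finally, item 4 implies item 2 by Proposition 4, since every resolution refutation is an ER refutation. ∎

In particular, even a Frege system can compensate for the omission only if Frege simulates extended Frege.

## 6 Conclusions

Strong level ranking constraints do more than remove duplicate models. They make derivation times available to the solver, and these times can carry the information that extension variables would carry. With reachability alone, this gives exponential speedups over weak rankings and loop formulas. With two recursive premises per rule, extended resolution is exactly what a system closed under projections needs in order to make up the difference.

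These are worst-case results about programs without stable models, and they are consistent with the overhead of strong constraints observed on benchmarks [8, 15]. The short refutations distinguish values of ranks. We therefore do not claim them for difference logic solvers restricted to the atoms of their input, and that case remains open for our two encodings. It also remains open whether the weak translations of $\mathrm{SG}_n$ have polynomial-size Frege refutations, which would make Theorem 1 an exact characterization as well.
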